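\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\Radv}{R^{\mathrm{adv}}}
\newcommand{\nb}{\bar n}

\title{The Exact Price of Adversarial Robustness\\ for Arbitrary Stochastic Bandit Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a black-box procedure that makes any multiarmed bandit algorithm robust to adversarial losses. Suppose that over $T$ rounds the algorithm has regret at most $B$ on all stochastic instances. Then the new algorithm has regret $B\cdot\mathrm{polylog}(T)$ on all loss sequences, and on every stochastic instance its regret is at most $2+o(1)$ times the original regret, plus $1/T$. The bound is uniform over instances and over the number of arms. When guarantees of order $\sqrt t$ are required at all intermediate times $t$, the factor becomes $3+o(1)$. We prove that both factors are optimal.
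\end{abstract}

\section{Introduction}

Algorithms for stochastic bandits achieve small regret by trusting that the losses are i.i.d.\ \citep{LR85}. Algorithms for adversarial bandits need no such trust \citep{ACFS02}. \citet{BS12} asked how much of the first kind of performance can be kept while insuring against the second kind of environment.

Most of the subsequent work selects a stochastic regret bound and designs a robust algorithm that approaches it. \citet{AC16} combined arm elimination with randomized tests and obtained regret $O(\sum_{a:\Delta(a)>0}\ln T/\Delta(a))$, where $T$ is a known horizon and $\Delta(a)$ is the gap of arm $a$. Without a known horizon, \citet{SS14} obtained $(\ln t)^3$ dependence on time with the EXP3++ algorithm. \citet{SL17} reduced it to $(\ln t)^2$ by means of a separate exploration module. They asked whether $\ln t$ is possible, and whether the gaps can be replaced by finer quantities, like those in the analysis of kl-UCB \citep{CGM13}. The rate $\ln t$ was reached by \citet{WL18} and, together with minimax adversarial regret, by \citet{ZS21}. Later refinements include variance-dependent bounds \citep{ITH22} and optimal first-order bounds \citep{Zha26}.

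No single bound, however, describes what stochastic algorithms can do. At a finite horizon an algorithm can favor some instances at the expense of others \citep{Lat15}, for example by using a prior or data from related problems. The general form of the question therefore starts from an \emph{arbitrary} stochastic algorithm and asks what it costs to make it robust. With full information the cost is an additive constant \citep{EKMW08,SNL14}. With bandit feedback, generic methods for combining algorithms add a term of order $\sqrt T$ \citep{ALNS17}, which erases any logarithmic guarantee. The reduction of \citet{DWZ23} goes in the opposite direction and starts from an adversarial algorithm.

We answer the general question. Our procedure follows the given algorithm and occasionally audits an arm. The audit rate is the inverse of the stake of a gambler who bets that the arm is worse than what is currently being played. The main observation is that a stochastic worst-case guarantee already forces an algorithm to sample each arm until such a gambler would be rich. This lets us compare the number of audits directly with the number of plays of the algorithm, with no intermediate formula for the regret. The strengths and limitations of the result are as follows:
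\begin{itemize}
\item[$+$] A worst-case guarantee over i.i.d.\ losses becomes a guarantee over all loss sequences, while the regret on every stochastic instance grows by a factor of at most $2+o(1)$. For $\sqrt t$ guarantees at all times the factor is $3+o(1)$.
\item[$+$] The comparison holds for all distributions on $[0,1]$. It allows several best arms and has no instance-dependent lower-order terms. Hence it transfers bounds in terms of gaps, variances, divergences, and priors alike.
\item[$+$] The factors $2$ and $3$ cannot be reduced, even for three arms.
\item[$-$] The adversarial guarantee loses a polylogarithmic factor and holds in expectation. An upper bound $T$ on the number of rounds must be known, although for $\sqrt t$ guarantees it enters only through $\ln T$.
\end{itemize}

Several ingredients come from earlier work. Testing discarded arms at random times and then switching to an adversarial algorithm is the design of \citet{BS12} and \citet{AC16}. The latter also use negative regret to pay for late detection. Betting with a mixture of fixed fractions goes back to \citet{Kel56} and \citet{Cov91}, and for a single fraction our update resembles the log-barrier update of \citet{FLL16}. Our change of measure adapts the extremal distribution of \citet{HT10}.

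Section~\ref{sec:setting} defines the problem and Section~\ref{sec:known} states the one bandit result that our proofs use. Section~\ref{sec:audit} describes the procedure and Section~\ref{sec:main} gives the upper and lower bounds. The proofs occupy Sections~\ref{sec:prop}--\ref{sec:lower}, and Section~\ref{sec:discussion} lists open questions.

\section{Problem Setting}
\label{sec:setting}

There are $K\ge2$ arms and at most $T\geq K$ rounds. In round $t$ a possibly randomized algorithm plays an arm $A_t$ and sees only its loss $\ell_t^{A_t}\in[0,1]$. Its regret after $t$ rounds is
\[
\E\sum_{u=1}^t\ell_u^{A_u}-\min_a\E\sum_{u=1}^t\ell_u^a .
\]

\paragraph{Adversarial regime} The losses are arbitrary numbers fixed before the game. We write $\Radv_\A(t)$ for the supremum of the regret of algorithm $\A$ over all loss sequences.

\paragraph{Stochastic regime} An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of distributions on $[0,1]$, and the losses $\ell^a_t\sim\nu_a$ are independent. Let $\mu(a)$ be the mean of $\nu_a$, let $\mu^*=\min_a\mu(a)$, and let $\Delta(a)=\mu(a)-\mu^*$. If $N_t(a)$ counts the plays of $a$ in the first $t$ rounds, the regret equals
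\[
R_\A(t,\nu)=\sum_a\Delta(a)\,\E N_t(a).
\]
It is nondecreasing in $t$ and at most $\Radv_\A(t)$. We use the standard equivalent model in which successive plays of an arm read successive entries of an i.i.d.\ sequence.

\paragraph{Worst-case guarantees} We consider two types of guarantee $B(t)$, indexed by $r\in\{1,2\}$:
\[
r=1:\quad B(t)=B_0,\ \ B_0\ge\sqrt{KT};\qquad\qquad r=2:\quad B(t)=B_0\sqrt t,\ \ B_0\geq\sqrt K .
\]
In both cases $B(t)\ge\sqrt{Kt}$ for $t\le T$. The restrictions on $B_0$ lose only a constant factor, in view of the minimax lower bound of \citet{ACFS02}. An algorithm $\C$ \emph{obeys} $B$ if $R_\C(t,\nu)\le B(t)$ for all $\nu$ and all $t\le T$. This condition involves the stochastic regime only. For $r=1$ it is the usual worst-case guarantee at horizon $T$. We define
\[
\Gamma(t,\nu)=\inf\{R_\C(t,\nu):\ \C\text{ obeys }B\}.
\]
The algorithm in this infimum may be tailored to $\nu$ and $t$. Throughout, $O(\cdot)$ hides absolute constants unless stated otherwise, and $(x)_+=\max\{x,0\}$.

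\section{Known Results}
\label{sec:known}

As a fallback we need an adversarial algorithm that does not require the horizon. We use EXP3++ with its additional exploration set to zero.

\begin{theorem}[\citealp{SS14}]
\label{thm:exp3}
With learning rate $\frac12\sqrt{\ln K/(tK)}$, EXP3++ satisfies $\Radv(t)\le4\sqrt{Kt\ln K}$ for every $t$.
\end{theorem}

\section{Auditing Arms by Betting}
\label{sec:audit}

Fix $\delta\in(0,1]$ and a sufficiently large absolute constant $c_0\geq100$. Put
\[
\Lambda=\lceil\log_2T\rceil,\qquad L=c_0\Lambda/\delta,\qquad \eta=\Lambda/L=\delta/c_0,\qquad \G=\{2^{j/\Lambda}:j\in\mathbb Z,\ |j|\le\Lambda^2\}.
\]
Every number in $[1/T,T]$ can be rounded down to the grid $\G$ within a factor of $2^{1/\Lambda}\le1+1/\Lambda\le 2$.

Epoch $k\ge0$ consists of rounds $2^k,\dots,2^{k+1}-1$, so at most $2\Lambda$ epochs begin by round $T$. Let
\[
D_k=L^{r+1}B(2^k),\qquad \lambda_k=\max\big\{\lambda\in\G:\lambda\le\sqrt{K/2^k}\big\}.
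\]

Algorithm~\ref{alg} turns an algorithm $\A$ into an algorithm $\A^+$. For each arm $a$ and each $\lambda\in\G$ it keeps an account $W(a,\lambda)$, which stakes $\lambda W(a,\lambda)$ on the loss of $a$ exceeding a benchmark $b_s$. The benchmark is slightly below the average loss suffered in the current epoch. Algorithm $\A$ sees only the rounds that it plays. Neither $\A$ nor the accounts are reset between epochs.

\begin{algorithm}[ht]
\caption{The audited algorithm $\A^+$.}
\label{alg}
\begin{algorithmic}[1]
\STATE $\forall a,\lambda$: $W(a,\lambda)=0$
\FOR{$k=0,1,\dots$}
\STATE $\forall a,\lambda$: add $D_k$ to $W(a,\lambda)$; set $S_0=0$
\FOR{$s=1,\dots,2^k$}
\IF{$S_{s-1}-\sum_{u<s}b_u>14\Lambda D_k$ \ or \ $\min_aW(a,\lambda_k)<D_k/2$}
\STATE \emph{Alarm:} finish the epoch with a fresh copy of EXP3++, then start the next epoch
\ENDIF
\STATE $b_s=(S_{s-1}-3D_k)_+/s$ \ and \ $\G_s=\{\lambda\in\G:\lambda b_s\le1\}$
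\STATE $\forall a$: $\varepsilon_s(a)=0$ if $b_s=0$, and $\varepsilon_s(a)=1\big/\sum_{\lambda\in\G_s}\lambda W(a,\lambda)$ otherwise
\STATE With probability $\varepsilon_s(a)$ \emph{audit} arm $a$: play it, observe its loss $Y_s$, and multiply $W(a,\lambda)$ by $1+\lambda(Y_s-b_s)$ for all $\lambda\in\G_s$
\STATE With the remaining probability play the next arm requested by $\A$ and report its loss $Y_s$ to $\A$
\STATE $S_s=S_{s-1}+Y_s$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The definition of $\G_s$ keeps all accounts nonnegative. We call a round \emph{monitored} if it is not played by EXP3++. In a monitored round with $b_s>0$ we have $2^k>3D_k\ge3L^2\sqrt{K2^k}$. Hence $\lambda_k\le1/2$, $\lambda_k\in\G_s$, and
\begin{equation}
\label{eq:cap}
\varepsilon_s(a)\le\frac2{\lambda_kD_k}\le\frac4{KL^2}.
\end{equation}
In particular, the audit probabilities sum to less than one.

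Audits of an arm become rare as soon as one of its accounts has a large stake. The next proposition bounds the number of samples that this takes.

\begin{proposition}
\label{prop}
Let $\C$ obey $B$. Fix $\nu$, $t\le T$, and an arm $a$. Let $\nb=\E N_t(a)$ for $\C$ on $\nu$, let $\rho=B(t)/t$, and let $\beta=\mu^*-L^2\rho/2$. Assume that $\mu^*>L^2\rho$ and $\nb\le t/(72\Lambda)$. Then $\nb\ge1/2$, and there is $\lambda\in\G$ with $\lambda\beta\le1$ such that, for i.i.d.\ $X_i\sim\nu_a$, the function
\[
U(x)=\sum_{n\ge0}\P\Big\{\prod_{i=1}^n\big(1+\lambda(X_i-\beta)\big)\le x\Big\}
\]
satisfies
\[
U(L^{-2})\le\frac{36\nb}L\qquad\text{and}\qquad U(x_*)\le(1+O(\eta))\,\nb,\quad\text{where } x_*=\frac1{\Lambda L\rho\lambda\nb}.
\]
\end{proposition}

The proof is in Section~\ref{sec:prop}. The quantity $U(x)$ is the expected number of bets placed while a unit of initial capital is worth at most $x$. Thus some account grows by the factor $x_*$ after essentially no more samples than $\C$ itself takes.

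\section{The Price of Robustness}
\label{sec:main}

\begin{theorem}
\label{thm:upper}
For $r=1$ let $\A$ be any algorithm, and for $r=2$ let $\A$ be any algorithm that obeys $B$. For every $t\le T$ and every stochastic instance $\nu$,
\begin{align*}
\Radv_{\A^+}(t)&=O\big(\delta^{-(r+1)}(\ln T)^5\,B(t)\big),\\
R_{\A^+}(t,\nu)&\le(1+\delta)\big(R_\A(t,\nu)+r\,\Gamma(t,\nu)\big)+1/T .
\end{align*}
In particular, if $\A$ obeys $B$, then
\[
R_{\A^+}(t,\nu)\le(1+\delta)(r+1)\,R_\A(t,\nu)+1/T.
\]
\end{theorem}

The proof is in Section~\ref{sec:upper}. Taking $\delta=1/\Lambda$ gives the factors $2+o(1)$ and $3+o(1)$ with a polylogarithmic loss in the adversarial regime.

For example, let $\A$ be the KL-UCB-Switch algorithm of \citet{GHMS22}, whose regret is $O(\sqrt{Kt})$ on all stochastic instances. Its finite-time Kullback--Leibler bounds then hold, up to our factor, for an algorithm with adversarial regret $\sqrt{Kt}\cdot\mathrm{polylog}(T)$. Since the comparison holds instance by instance, it can also be averaged over any prior. For $r=1$ the algorithm $\A$ can be a heuristic with no guarantee at all. The additional cost is then essentially $\Gamma(t,\nu)$, which every algorithm obeying $B$ must pay.

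The next theorem shows that no other construction achieves smaller factors, whether or not it treats $\A$ as a black box.

\begin{theorem}
\label{thm:lower}
Let $K=3$. Let $B(t)=c_1\sqrt T\ln T$ if $r=1$ and $B(t)=c_1\sqrt t\ln T$ if $r=2$, for a suitable absolute constant $c_1$. For all large $T$ there are algorithms $\A_T$ that obey $B$ and have the following property. Suppose that algorithms $\A'_T$ and a constant $c>0$ satisfy, as $T\to\infty$,
\[
\Radv_{\A'_T}(t)\le T^{o(1)}B(t)\qquad\text{and}\qquad R_{\A'_T}(t,\nu)\le c\,R_{\A_T}(t,\nu)+o(\ln T),
\]
uniformly in $\nu$ and $t\le T$. Then $c\ge r+1$. For $r=1$ it suffices to assume the two inequalities at $t=T$.
\end{theorem}

The proof is in Section~\ref{sec:lower}. A stochastic algorithm can sample a bad arm at the start of the game and use the samples twice: to discard that arm, and as a clue about the other arms. A robust algorithm needs the clue equally early, but it must also keep checking the bad arm later on. The instances in the proof depend on $T$, so the theorem does not concern the Lai--Robbins constant of a fixed instance.

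\section{Proof of Proposition~\ref{prop}}
\label{sec:prop}

There are four steps. We first choose a bet whose gain is nearly a likelihood ratio against an instance where $a$ is the best arm. We then apply the guarantee of $\C$ to that instance, deduce that the bet grows quickly, and round it to the grid.

Write $N=N_t(a)$, and let $X_1,X_2,\dots$ be the sequence from which $\C$ reads the losses of $a$. Since $L^2\rho<1$ and $\rho\ge\sqrt{2/T}$, we have $L\le T$. Also $\beta>L^2\rho/2\ge1/T$.

The probability of $\{N=0\}$ does not change if $\nu_a$ is replaced by the point mass at $0$. On that instance the regret of $\C$ is at least $\mu^*t\,\P\{N=0\}$ and at most $\rho t$. Hence $\P\{N=0\}\le L^{-2}$ and $\nb\ge1/2$. Set
\[
n_1=\lceil16\nb\rceil\le18\nb,\qquad n_2=2\Lambda n_1\le36\Lambda\nb\le t/2,\qquad\kappa=1/n_2 .
\]

\paragraph{Step 1: Choice of the bet.} For $u\in[0,1/\beta]$ let $\varphi(u)=\E[1/(1+u(X_1-\beta))]$, with $1/0=\infty$. This function is continuous on $[0,1/\beta)$ and, by Fatou's lemma, lower semicontinuous at $1/\beta$. Let $\lambda^\circ$ be the largest $u$ with $\varphi(u)\le1+\kappa$. Then $\varphi(\lambda^\circ)=1+\kappa$ or $\lambda^\circ=1/\beta$. Since $\varphi(u)\le1/(1-u)$ for $u<1$,
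\begin{equation}
\label{eq:range}
1/T\le1/(n_2+1)\le\lambda^\circ\le1/\beta\le T .
\end{equation}

The function $f(x)=1+\lambda^\circ(x-\beta)$ is positive $\nu_a$-almost everywhere. Define a probability distribution $\nu'_a$ by taking the measure $\nu_a(dx)/((1+\kappa)f(x))$ and placing the missing mass $1-\varphi(\lambda^\circ)/(1+\kappa)$ at $0$. If the missing mass is positive, then $\lambda^\circ=1/\beta$ and $f(0)=0$. In either case $\int f\,d\nu_a'=1/(1+\kappa)$. Because $f$ is affine, the mean of $\nu'_a$ is
\[
\beta-\frac1{(n_2+1)\lambda^\circ}.
\]

\paragraph{Step 2: Change of measure.} Let $\P'$ refer to the instance with $\nu_a$ replaced by $\nu'_a$. There every other arm has a gap of at least $\zeta=L^2\rho/2+1/((n_2+1)\lambda^\circ)$. Since $\C$ obeys $B$,
\[
p:=\P'\{N\le t/2\}\le2\rho/\zeta\le\min\{4/L^2,\ 4\rho n_2\lambda^\circ\}.
\]
Let $F_n=\prod_{i\le n}f(X_i)$. The event $\{N\le n\}$ does not depend on $X_{n+1},X_{n+2},\dots$. So for $n\le n_2$ the definition of $\nu'_a$ gives
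\begin{equation}
\label{eq:com}
\E\big[\one\{N\le n\}/F_n\big]\le(1+\kappa)^n\,\P'\{N\le n\}\le ep,\qquad \E[1/F_n]\le(1+\kappa)^n\le e .
\end{equation}

\paragraph{Step 3: Growth of the bet.} Markov's inequality gives $\P\{N>n_1\}\le1/16$. We split according to this event and apply the Cauchy--Schwarz inequality and \eqref{eq:com} to each part:
\[
\big(\E f(X_1)^{-1/2}\big)^{n_1}=\E F_{n_1}^{-1/2}\le\sqrt{e/16}+\sqrt{ep}\le1/2 .
\]
Since $\P\{F_n\le x\}\le\sqrt x\,\E F_n^{-1/2}$, for every integer $j\ge0$ we get
\begin{equation}
\label{eq:tail}
\sum_{n\ge jn_1}\P\{F_n\le x\}\le2n_12^{-j}\sqrt x .
\end{equation}
Let $U^\circ(x)=\sum_{n\ge0}\P\{F_n\le x\}$. Taking $j=0$ gives $U^\circ(L^{-2})\le36\nb/L$.

For $n<n_2$, inequality \eqref{eq:com} gives $\P\{F_n\le x\}\le\P\{N>n\}+epx$. For the remaining terms we use \eqref{eq:tail} with $j=2\Lambda$. For $x\le2T$ this yields
\begin{equation}
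\label{eq:U0}
U^\circ(x)\le\nb+4e\rho\, n_2^2\lambda^\circ x+O(\nb/T).
\end{equation}

\paragraph{Step 4: Rounding.} By \eqref{eq:range} we can round $\lambda^\circ$ down to $\lambda\in\G$. Put $\theta=\lambda/\lambda^\circ$, so that $1\le1/\theta\le1+1/\Lambda$. The weighted inequality of arithmetic and geometric means gives
\[
1+\lambda(x-\beta)=1-\theta+\theta f(x)\ge f(x)^\theta.
\]
Therefore $U(x)\le U^\circ(x^{1/\theta})$. For $x\le1$ we have $x^{1/\theta}\le x$, which proves the first claim.

For $x\le T$ we have $x^{1/\theta}\le2x$. By \eqref{eq:range}, $\lambda\ge1/(4n_2)\geq 1/(144\Lambda\nb)$, and so $x_*\le144/(L\rho)\le2/\rho\le T$. Now \eqref{eq:U0} gives
\[
U(x_*)\le U^\circ(2x_*)\le\nb+O\Big(\frac{\rho\Lambda^2\nb^2\lambda}{\Lambda L\rho\lambda\nb}\Big)+O(\nb/T)=(1+O(\eta))\,\nb .
\]
This proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

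The adversarial bound follows from nonnegativity of the accounts. In the stochastic regime we separate the rounds in which the benchmark is reliable from the rest. We show that the latter contribute a small fraction of the regret, and we count the audits in the former with Proposition~\ref{prop}. Throughout, the game is stopped after round $t$, so the last epoch may be incomplete.

\paragraph{Control of the adversarial regret.} Fix a loss sequence and an arm $a$. Consider a monitored round in which $a$ has loss $\ell$ and the benchmark is $b$. If $b>0$, an audit of $a$ changes $\sum_\lambda W(a,\lambda)$ by $(\ell-b)/\varepsilon_s(a)$, so the conditional expected change is $\ell-b$. If $b=0$, the change is $0\le\ell-b$. The accounts end nonnegative. Summing over all epochs, we obtain
\[
\E\sum_{\text{monitored}}(b-\ell)\le|\G|\sum_{k:2^k\le t}D_k .
\]
By the first alarm condition, the sum of $Y_s-b_s$ over the monitored rounds of epoch $k$ is at most $14\Lambda D_k+1$. Theorem~\ref{thm:exp3}, applied conditionally at the time of the alarm, bounds the regret against $a$ in the rest of the epoch by $4\sqrt{K2^k\ln K}\le D_k$. Hence
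\[
\Radv_{\A^+}(t)=O\Big(\Lambda^2\sum_{k:2^k\le t}D_k\Big).
\]
This is $O(\Lambda^3L^2B(t))$ for $r=1$ and $O(\Lambda^2L^3B(t))$ for $r=2$, as claimed.

\paragraph{Control of the probability of a bad epoch.} From now on fix $\nu$ and an algorithm $\C$ that obeys $B$. (If there is none, then $\Gamma=\infty$ and there is nothing to prove.) We may let $\A$, the audits, and the copies of EXP3++ read from separate i.i.d.\ sequences. The rounds played by $\A$ then form an initial part of an ordinary run of $\A$. They contribute at most $R_\A(t,\nu)$ to the regret.

Let $G_k$ be the sum of the gaps of all arms played in epoch $k$, and let $g_k=\E G_k$. Thus $R_{\A^+}(t,\nu)=\sum_kg_k$. Within the epoch, let $S_s$ denote the total loss of the first $s$ rounds, also after an alarm. Let $\sigma$ be the first $s$ with $|S_s-s\mu^*|>2D_k$, or $\infty$ if there is none.

A round $s$ is \emph{regular} if it is monitored and $s\le\sigma$. This is determined before the round is played. The epoch is \emph{bad} if $\sigma<\infty$ or if it contains an alarm, and $\pi_k$ denotes the probability of this event. The regular rounds form an initial part of every epoch, and they fill every epoch that is not bad. In a regular round
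\begin{equation}
\label{eq:bench}
\mu^*-6D_k/s\le b_s\le(\mu^*-D_k/2^k)_+ .
\end{equation}
Since $\sum_{s\le2^k}1/s\le2\Lambda$, the lower bound implies that the first alarm condition cannot be met at any $s\le\sigma$.

For the second condition, consider a regular audit and put $Z=Y_s-b_s$. By \eqref{eq:bench}, the conditional mean of $Z$ is at least $D_k/2^k\ge L^2\lambda_k$. We use
\begin{equation}
\label{eq:log}
\ln(1+\lambda_kZ)\ge\lambda_kZ-\lambda_k^2,
\end{equation}
which holds because $|Z|\le1$ and $\lambda_k\le1/2$. Together with Hoeffding's lemma, it bounds the conditional expectation of $(1+\lambda_kZ)^{-L}$ by $\exp(\lambda_k^2(-L^3+L^2/8+L))\le1$. So $W(a,\lambda_k)^{-L}$ is a supermartingale over the regular rounds of the epoch. The account starts the epoch with at least $D_k$. By the maximal inequality, it falls below $D_k/2$ during these rounds with probability at most $2^{-L}$.

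Let $V_k$ be the largest absolute difference, within the epoch, between $S_s$ and the sum of the means of the first $s$ arms played. The maximal Hoeffding--Azuma inequality gives $\P\{V_k>D_k\}\le2e^{-2D_k^2/2^k}\le2^{-L}$. If $\sigma<\infty$, then $V_k>D_k$ or $G_k>D_k$. By Markov's inequality,
\begin{equation}
\label{eq:bad}
\pi_k\le g_k/D_k+(K+1)2^{-L}.
\end{equation}
We write $\omega=2^{-L/2}$. Terms of size $O(T^42^{-L})$ are $O(\omega)$.

\paragraph{Control of the irregular rounds.} Let $\tau$ be either $0$ or $\sigma$. We bound the regret of the audits made after round $\tau$ of epoch $k$, using
\[
\Delta(a)=(\mu(a)-b_s)+(b_s-\mu^*).
\]

For the first part, condition on the history up to $\tau$. We may assume that round $\tau+1$ is monitored, so that $W(a,\lambda_k)\ge D_k/2$ at this point. We have $\varepsilon_s(a)\lambda_kW(a,\lambda_k)\le1$, so this account gains at most $1$ per round in expectation. By Jensen's inequality, the expected increase of its logarithm during the rest of the epoch is at most $\ln(1+2^{k+1}/D_k)\le2\Lambda$. Summing \eqref{eq:log} over the audits of all arms bounds the conditional expectation of the first part by
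\[
2K\Lambda/\lambda_k+\lambda_k2^k\le5\Lambda\sqrt{K2^k}.
\]

For the second part, $b_s-\mu^*\le G_k/s$ whenever $V_k\le D_k$. The benchmark is determined before the round. So by \eqref{eq:cap} the expectation of the second part is at most
\[
\frac4{L^2}\,\E\sum_{\text{monitored}}(b_s-\mu^*)_+\le\frac{8\Lambda}{L^2}g_k+T2^{-L}.
\]

Finally, the rounds played by EXP3++ cost at most $4\pi_k\Lambda\sqrt{K2^k}$. Altogether, the audits after $\tau$ and the rounds of EXP3++ cost at most
\begin{equation}
\label{eq:irr}
\big(5\,\P\{\tau<\infty\}+4\pi_k\big)\Lambda\sqrt{K2^k}+\frac{8\Lambda}{L^2}g_k+T2^{-L}.
\end{equation}

We draw two conclusions. First, take $\tau=\sigma$, and use \eqref{eq:bad} and $D_k\ge L^2\sqrt{K2^k}$. Over all epochs, the irregular audits and the rounds of EXP3++ then contribute at most
\begin{equation}
\label{eq:irrtotal}
O(\eta)R_{\A^+}(t,\nu)+O(\omega).
\end{equation}
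Second, $\Pi=\sum_k\pi_k$ satisfies
\begin{equation}
\label{eq:Pi}
\Pi\,R_\C(t,\nu)\le O(\eta)\big(R_\C(t,\nu)+R_{\A^+}(t,\nu)\big)+O(\omega).
\end{equation}
For $r=1$ this follows from \eqref{eq:bad}, because $R_\C(t,\nu)\le\min\{T,D_k/L^2\}$. For $r=2$ the algorithm $\A$ obeys $B$, so its rounds in epoch $k$ cost at most $2B(2^k)$. Adding \eqref{eq:irr} with $\tau=0$ and solving for $g_k$ gives $g_k=O(\Lambda B(2^k))$. Then \eqref{eq:bad} gives $\Pi\le O(\Lambda^2/L^3)+2\Lambda(K+1)2^{-L}$, and \eqref{eq:Pi} follows.

\paragraph{Control of the regular audits.} Fix an arm $a$ and take $\nb,\rho,\beta$ as in Proposition~\ref{prop}. We claim that the expected number of regular audits of $a$ is at most
\begin{equation}
\label{eq:count}
(r+O(\eta))(1+\Pi)\,\nb .
\end{equation}
Since $B(u)/u$ decreases in $u$, \eqref{eq:bench} gives $b_s\le(\mu^*-L^2\rho)_+$ in all regular rounds. If $\mu^*\le L^2\rho$, there are no regular audits. If $\nb>t/(72\Lambda)$, then \eqref{eq:cap} bounds the expected number of audits by $4t/L^2=O(\eta\nb)$. In the remaining case, take $\lambda$, $U$, and $x_*$ from Proposition~\ref{prop}.

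In every regular round $b_s\le\beta$ and $\lambda\in\G_s$. We use two consequences, valid for any level $w>0$.
\begin{itemize}
\item[(i)] A regular round with $W(a,\lambda)>w$ is an audit of $a$ with probability at most $1/(\lambda w)$.
\item[(ii)] Count the audits of $a$ made with $W(a,\lambda)\le w$, from the start of epoch $k$ until the first subsequent irregular round. Given the history before epoch $k$, this count has expectation at most $U(w/D_k)$.
\end{itemize}
To see (ii), let $X_1,X_2,\dots$ be the entries of the audit sequence of $a$ that are unread at the start of epoch $k$. They are i.i.d.\ given the history. After $n$ audits of $a$ in the period considered, $W(a,\lambda)\ge D_k\prod_{i\le n}(1+\lambda(X_i-\beta))$, since later deposits only increase the account.

Put $w_*=t/(\eta\lambda\nb)$. Call epoch $k$ \emph{late} if $w_*/D_k\le x_*^r$, and \emph{early} otherwise. The early epochs precede the late ones. Substituting the definitions gives
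\[
\frac{w_*}{D_k}=x_*\quad\text{for }r=1,\qquad\qquad\frac{w_*}{D_k}=\frac{x_*}L\sqrt{\frac t{2^k}}\quad\text{for }r=2 .
\]

Thus early epochs exist only for $r=2$, and they satisfy $\sqrt{2^k/t}<1/(Lx_*)$. In such an epoch take $w=D_k/L^2$. By (i), the expected number of regular audits above this level is at most
\[
\frac{2^kL^2}{\lambda D_k}=\frac{\sqrt{2^k/t}}{L\lambda\rho}<\frac1{L^2x_*\lambda\rho}=\eta\nb .
\]
The left-hand side grows geometrically with $k$, so its sum over the early epochs is at most $4\eta\nb$. By (ii), the other regular audits in early epochs number at most $2\Lambda U(L^{-2})=O(\eta\nb)$ in expectation.

In the late epochs take $w=w_*$. By (i), the regular audits above this level number at most $t/(\lambda w_*)=\eta\nb$ in expectation. For the others, apply (ii) at the first late epoch and at each late epoch that immediately follows a bad one. These periods cover all regular rounds of the late epochs, and their expected number is at most $1+\Pi$. By Lemma~\ref{lem:sub} in the appendix and Proposition~\ref{prop}, each period contributes at most
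\[
U(x_*^r)\le rU(x_*)\le(r+O(\eta))\nb
\]
in conditional expectation. This proves \eqref{eq:count}.

\paragraph{Combining the bounds.} Multiply \eqref{eq:count} by $\Delta(a)$ and sum over the arms. Add the regret of the rounds played by $\A$ and the bound \eqref{eq:irrtotal}, and apply \eqref{eq:Pi}. We obtain
\[
R_{\A^+}(t,\nu)\le R_\A(t,\nu)+(r+O(\eta))R_\C(t,\nu)+O(\eta)R_{\A^+}(t,\nu)+O(\omega).
\]
Here $\eta=\delta/c_0$ and $\omega\le T^{-c_0/2}$. For large enough $c_0$, rearranging and taking the infimum over $\C$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

We construct an instance on which $\A_T$ plays the only suboptimal arm about $n$ times. We then show that $\A'_T$ must play it about $n$ times early in the game, and about $rn$ more times afterwards. All limits are for $T\to\infty$.

\paragraph{Step 1: The instances.} Let $n=\lceil\frac12\log_2T\rceil$ and $M=\lceil e^{\sqrt{\ln T}}\rceil$, and define $q$ by $(1-q)^n=1/M$. Let $m=\lceil\sqrt T\rceil$ for $r=1$ and $m=M^2$ for $r=2$. Set
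\[
t_0=mM^2,\qquad t_1=\min\{m^2,T\},\qquad x_1=0.8,\qquad x_2=0.9 .
\]
For large $T$ we have $t_0\le t_1$, and for $r=1$ we have $t_1=T$.

Let $Q$ put mass $1/m$ at each of $0$ and $1$, and the rest at $1/2$. For $j\in\{1,2\}$, obtain $Q_j$ from $Q$ by moving mass $1/(mM)$ from $1/2$ to $1$ and mass $1/t_0$ from $1/2$ to $x_j$. We use three instances:
\begin{itemize}
\item In $\nu^0$, arms 1 and 2 have distribution $Q$, and arm 3 always has loss $1$.
\item In $\nu^j$, $j\in\{1,2\}$, arm $j$ has distribution $Q_j$ and arm $3-j$ has distribution $Q$. Arm 3 has loss $x_j$ with probability $q$ and loss $1$ otherwise.
\end{itemize}
In $\nu^j$ the gap of arm $j$ lies between $1/(2mM)$ and $1/(mM)$. The following lemma is proved in the appendix.

\begin{lemma}
\label{lem:A}
For large $T$ there is an algorithm $\A_T$ with $R_{\A_T}(t,\nu)=O(\sqrt t\ln T)$ for all $\nu$ and $t\le T$, such that
\[
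R_{\A_T}(T,\nu^0)\le n/2+1,\qquad R_{\A_T}(t_1,\nu^j)\le2n+3\quad(j=1,2).
\]
\end{lemma}

Let $\A'_T$ satisfy the assumptions of the theorem, and let $\P_j$ refer to its run on $\nu^j$. Fix $\gamma\in(0,1/2)$. In the rest of this section, hidden constants may depend on $c$ and $\gamma$.

\paragraph{Step 2: Early plays.} Let $h=\lfloor(1-\gamma)n\rfloor$ and
\[
E_j=\{N_{t_0}(3)\le h,\ N_{t_0}(j)\ge t_0/3\},\qquad j=1,2.
\]
For large $T$, the events $E_1$ and $E_2$ cover $\{N_{t_0}(3)\le h\}$.

Let $\tilde\P_j$ refer to the instance $\nu^0$ with the distribution of arm $j$ replaced by $Q_j$. For large $T$,
\[
\sum_x\frac{(Q(x)-Q_j(x))^2}{Q_j(x)}\le\frac1{t_0}+\frac1{t_0}+\frac8{(mM)^2}\le\frac3{t_0},
\]
where the sum is over the support of $Q_j$. The event $E_j$ depends on at most $t_0$ samples of arm $j$. The Cauchy--Schwarz inequality therefore gives
\[
\P_0(E_j)^2\le(1+3/t_0)^{t_0}\,\tilde\P_j(E_j)\le e^3\,\tilde\P_j(E_j).
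\]
It also depends on at most $h$ samples of arm 3. Under $\nu^j$ these all equal $1$ with probability $(1-q)^h\ge M^{\gamma-1}$. Hence $\P_j(E_j)\ge M^{\gamma-1}\tilde\P_j(E_j)$, and
\[
R_{\A'_T}(t_1,\nu^j)\ge\frac1{2mM}\cdot\frac{t_0}3\,\P_j(E_j)\ge\frac{M^\gamma}{6e^3}\,\P_0(E_j)^2 .
\]
The left-hand side is $O(\ln T)$ by assumption and Lemma~\ref{lem:A}. Since $M^\gamma/\ln T\to\infty$, we conclude that
\begin{equation}
\label{eq:early}
\P_0\{N_{t_0}(3)>(1-\gamma)n\}\to1 .
\end{equation}

\paragraph{Step 3: Later plays.} For $r=1$ consider the single interval of rounds $(u,v]=(t_0,T]$. For $r=2$ fix an integer $J$, put $v_i=\lceil T^{2^{-i}}\rceil$, and consider the intervals $(u,v]=(v_{i+1},v_i]$ for $0\le i<J$. For large $T$ these intervals are disjoint and lie after round $t_0$. Each satisfies
\[
u\le T^{o(1)}\sqrt v\qquad\text{and}\qquad\Radv_{\A'_T}(v)\le T^{o(1)}\sqrt v .
\]

Let $N$ count the plays of arm 3 in $(u,v]$. Let $\P'$ refer to the environment that agrees with $\nu^0$, except that after round $u$ the losses of arm 3 are independent Bernoulli variables with mean $1/2-\gamma$. This is a mixture of fixed loss sequences, so the adversarial guarantee applies. Comparing with arm 3 over the first $v$ rounds gives
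\[
-u/2+\gamma\,\E'[v-u-N]\le\Radv_{\A'_T}(v).
\]
Put
\[
h_v=\left\lfloor\frac{(1-\gamma)\ln\sqrt v}{-\ln(1/2-\gamma)}\right\rfloor .
\]
Markov's inequality yields $\P'\{N\le h_v\}\le T^{o(1)}/\sqrt v$. Under $\P'$, the first $h_v$ samples of arm 3 after round $u$ all equal $1$ with probability $(1/2-\gamma)^{h_v}$. Conditionally on this, $\{N\le h_v\}$ has the same probability as under $\P_0$. Therefore
\begin{equation}
\label{eq:later}
\P_0\{N\le h_v\}\le(1/2-\gamma)^{-h_v}\,\P'\{N\le h_v\}\le T^{o(1)}v^{-\gamma/2}\to0 .
\end{equation}

\paragraph{Step 4: Comparison.} The sum of $\log_2\sqrt v$ over the intervals is $(1+o(1))n$ for $r=1$ and $(2-2^{1-J}+o(1))n$ for $r=2$. We add the plays guaranteed by \eqref{eq:early} and \eqref{eq:later}, and then let $\gamma\to0$ and $J\to\infty$. This gives
\[
\liminf_{T\to\infty}\E_0N_T(3)/n\ge1+r.
\]
Arm 3 has gap $1/2$ in $\nu^0$, so $R_{\A'_T}(T,\nu^0)\ge(1+r-o(1))n/2$. Since $R_{\A_T}(T,\nu^0)\le n/2+1$, we must have $c\ge r+1$. \qed

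\section{Discussion}
\label{sec:discussion}

We have determined the cost of extending a worst-case guarantee from i.i.d.\ losses to arbitrary losses, when polylogarithmic factors in that guarantee are disregarded. In terms of the regret on individual stochastic instances, the cost is a factor of exactly $2$ at a fixed horizon and exactly $3$ for $\sqrt t$ guarantees at all times. Within these factors, an algorithm can be designed for the stochastic regime alone and made robust afterwards.

The main remaining question concerns the polylogarithmic loss. We do not know whether every algorithm that obeys $B$ has a counterpart with adversarial regret $O(B)$ and a constant-factor loss on every instance. The logarithms in our bound come from the grid of bets, the number of epochs, and the tail estimates in Proposition~\ref{prop}. It would also be useful to remove the need for an upper bound on the horizon when $r=2$.

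Another direction is to treat other feedback models. Proposition~\ref{prop} changes the distribution of one arm while keeping the others fixed. When arms share information, as in linear bandits, audits would have to be planned jointly, and our factors need not apply.

\appendix

\section{Subadditivity of Occupation Times}

\begin{lemma}
\label{lem:sub}
Let $F_n$ be the product of the first $n$ terms of an i.i.d.\ sequence of positive random variables, and let $U(x)=\sum_{n\ge0}\P\{F_n\le x\}$. Then $U(x^2)\le2U(x)$ for all $x>0$.
\end{lemma}

\begin{proof}
Assume that $U(x)<\infty$, and let $\tau$ be the first $n$ with $F_n>x$. Then $\E\tau\le U(x)$. For $n\ge\tau$, the inequality $F_n\le x^2$ implies $F_n/F_\tau\le x$. By the strong Markov property, the expected number of such $n$ is at most $U(x)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:A}}

Let $H(N)=c_2\ln T\cdot\min\{1+N/m,\sqrt N\}$ for a large absolute constant $c_2$. The algorithm $\A_T$ has two stages. It may \emph{give up}, which means that it runs a fresh copy of EXP3++ on all three arms for the rest of the game.
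\begin{enumerate}
\item Play arm 3 for $n$ rounds. Unless all the losses equal $1$, play it for $n$ more rounds. Give up if any of the losses is below $0.8$.
\item Play arms 1 and 2 in turn, with one exception: up to round $t_1$, skip arm $j$ if it has been played at least $m$ times and $x_j$ was the first of the values $x_1,x_2$ to be observed on any arm. Give up as soon as, for arm 1 or arm 2, the sum of $\ell-1/2$ over its $N$ plays exceeds $H(N)$ in absolute value.
\end{enumerate}

\paragraph{The three instances.} Under $Q$ and $Q_j$, the variable $\ell-1/2$ has second moment at most $1/m$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$, the sums over $N$ plays of arms 1 and 2 are within $O((1+\sqrt{N/m})\ln T)$ of their means for all $N\le T$. This deviation is at most $H(N)/2$ when $c_2$ is large. The means are $0$ under $Q$. Under $Q_j$ they are at most $N/m\le H(N)/2$ for $N\le m^2$. Thus the algorithm gives up with probability at most $1/T$, both on $\nu^0$ within $T$ rounds and on $\nu^j$ within $t_1$ rounds. This event contributes at most $1$ to the regret.

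On $\nu^0$ the only other regret is $n/2$, from stage 1. On $\nu^j$, stage 1 costs at most $2n$ and fails to reveal $x_j$ with probability $1/M$. After such a failure, arm $j$ reveals $x_j$ within $t_0$ plays on average. So up to round $t_1$, stage 2 costs at most $(m+t_0/M)/(mM)\le2$.

\paragraph{An arbitrary instance.} Let $\tau$ be the number of rounds, among the first $t$, that are played before giving up. The total loss in these rounds is at most $\tau/2+n+2H(t)+1$. With $\zeta=1/2-\mu^*$, Theorem~\ref{thm:exp3} gives
\[
R_{\A_T}(t,\nu)\le O(\sqrt t\ln T)+\zeta\,\E\tau .
\]
It remains to bound the last term when $\zeta>0$.

Suppose that arm 3 is a best arm. By Markov's inequality, its loss equals $1$ with probability at most $1/2$ and is at least $0.8$ with probability at most $5/8$. Stage 2 is therefore reached with probability at most $2^{-n}+(5/8)^{2n}\le2/\sqrt T$. Hence $\E\tau\le2n+2\sqrt t$.

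Suppose instead that $i\in\{1,2\}$ is a best arm, and let $N=N_\tau(i)$. Wald's identity and the rule for giving up imply
\[
\zeta\,\E N\le H(t)+1,\qquad\zeta m\,\P\{N\ge m\}\le\zeta\,\E\min\{N,m\}\le H(m)+1=O(\ln T).
\]
Arm $i$ is skipped only after $m$ plays and only up to round $m^2$. Therefore
\[
\tau\le2n+2N+2+\min\{t,m^2\}\,\one\{N\ge m\}.
\]
Since $\min\{t,m^2\}/m\le\sqrt t$, we obtain $\zeta\,\E\tau=O(\sqrt t\ln T)$. \qed

\end{document}
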